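# Sharp Bounds on the Information Retained by a Kernel Response Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel response envelope of Soale (2026) reduces a random object to $u$ scores by minimizing a log-determinant criterion with ridge $\lambda$. Its consistency theory requires $u$ to equal both the dimension of the true envelope and the rank of a regression operator. We determine what the population criterion guarantees when $u$ is only a working dimension. Let that rank be at most $q$, let $\mathcal I$ be the total information measured by regularized canonical correlations, and put $L=\log(1+1/\lambda)$. Some $q$ scores always carry all of $\mathcal I$. For the Gaussian kernel on $\ell^2$, with $q$ and $\mathcal I$ fixed and $\lambda\to0$, the envelope scores retain $\{1+o(1)\}\pi^2u\mathcal I^2/(qL)^2$ in the worst case when $u=o(L^2)$. For all $u\le\lambda^{-1/20}$, the worst-case ratio of retained to lost information has exact order $u/L^2$. The guarantees are nonasymptotic and hold for every bounded continuous kernel. The matching examples are linear regressions, depending on $(\lambda,u)$, in which Shannon information is lost as well, so no second stage can repair the loss.

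**Keywords:** envelope model · multimodal data · nonlinear sufficient dimension reduction · order determination · perturbation determinant

## 1 Introduction

Many regressions combine ordinary covariates with a curve, an image or a distribution. A common strategy compresses the complex predictor to a few scores and then models the response flexibly. Whatever the compression discards is unavailable afterwards, so it matters how much can be discarded.

Soale (2026) develops such a procedure for a response $Y$, a vector $X$ and a random object $Z$. Its first stage applies the response envelope (Cook et al., 2010; Su et al., 2023) to the kernel feature of $Z$. Theorem 3 of that paper proves consistency when the working dimension $u$ equals the envelope dimension and the envelope is the range of the regression operator. The author lists both conditions as limitations. They are strong, because the envelope has a dimension for every eigenspace of the feature covariance in which the signal has a component. There may be infinitely many of these, whereas the simulations use $u=1$ or $2$.

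Little is known about a working dimension that is too small, even for Euclidean data. Cook and Zhang (2016) prove Fisher consistency of the criterion at the true dimension. The closest result is Lemma 2 of Zhang and Mai (2018): below the true dimension, the minimum lies strictly between zero and its value at the envelope. Eck and Cook (2017) average over dimensions, and Kwon and Zou (2023) observe that cross-validation can prefer a dimension below the true one. We know of no worst-case bound on what the minimizer then retains.

This paper makes three contributions, stated in the notation of the abstract. 1) We prove nonasymptotic guarantees for every bounded continuous kernel, with no assumption on the envelope. They also apply to the classical envelope criterion. 2) For the Gaussian kernel, fixed $(q,\mathcal I)$ and $\lambda\to0$, we construct regressions attaining them: with the exact constant $\pi^2$ when $u=o(L^2)$, and up to constants when $u\le\lambda^{-1/20}$. Thus order $\log^2(1/\lambda)$ scores are necessary and sufficient to guarantee a fixed fraction of the information, even at rank one. 3) We transfer the guarantees to the sample estimator for fixed $\lambda$, bound the loss under penalized selection of $u$, and give a single regression on which the one-dimensional reduction fails for every $\lambda$.

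Several tools are borrowed. The proof of Theorem 1 uses perturbation determinants as in Krein (1953), Szász's inequality (Horn and Johnson, 2013), and the spectral partition behind the Weyl–von Neumann theorem (Kato, 1995, Chapter X). The examples were suggested by the principle that a diffuse spectrum obstructs almost invariant subspaces (Voiculescu, 1979), and the constant by the inequality of Carlson (1934). The Gaussian approximation on spheres follows Diaconis and Freedman (1987). We prove the versions that we need.

Section 2 defines retained information, and Section 3 gives the bounds and examples. Section 4 treats estimation and tuning, and Section 5 concludes. All proofs are in the Appendix.

## 2 An information framework for the first stage

### 2.1 Setup

Let $\kappa$ be a continuous positive definite kernel on a separable metric space, with $\kappa(z,z)\le\bar\kappa$. Let $\widetilde\Phi$ be the centered feature of $Z$, with covariance operator $\Sigma_Z$. We work in $\mathcal H=\overline{\operatorname{ran}}\,\Sigma_Z$, which contains $\widetilde\Phi$ almost surely.

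The vector $W=(\mathbf f(Y)^\top,X^\top)^\top$ collects the covariates and transformations of the response. It is assumed to have a finite nonsingular covariance $\Sigma_W$. The regression operator is $\beta=\Sigma_{ZW}\Sigma_W^{-1}$. Fix an integer $q\ge\max(1,\operatorname{rank}\beta)$ and write $\beta\Sigma_W\beta^*=CC^*$ with $C:\mathbb R^q\to\mathcal H$. For $\lambda>0$, put
$$
A=\Sigma_Z+\lambda I,\qquad M=A-CC^*,\qquad L=\log(1+\bar\kappa/\lambda).
$$
Since $M-\lambda I$ is the residual covariance operator,
$$
\lambda I\le M\le A\le\lambda e^LI,\qquad \operatorname{rank}(A-M)\le q. \tag{1}
$$

For a $u$-dimensional subspace $\mathcal G\subseteq\mathcal H$, let $\Gamma:\mathbb R^u\to\mathcal H$ be an isometry onto $\mathcal G$. Its scores are $T=\Gamma^*\widetilde\Phi$. The population criterion of Soale (2026) is
$$
J(\mathcal G)=\log|\Gamma^*M\Gamma|+\log|\Gamma^*A^{-1}\Gamma|,\qquad J(\{0\})=0 .
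$$
We call $\mathcal G$ an *$\varepsilon$-minimizer* if $J(\mathcal G)$ is within $\varepsilon$ of the infimum over subspaces of the same dimension, and a *minimizer* if $\varepsilon=0$. The envelope $\mathcal E$ is the smallest closed subspace that contains $\operatorname{ran}C$ and reduces $M$, or equivalently $A$.

Throughout, $B[v]=\langle v,Bv\rangle$, and $\operatorname{MI}$ denotes Shannon mutual information in natural units.

### 2.2 Retained and lost information

Let $S=A^{-1/2}C$, and let $P$ be the orthogonal projection onto $A^{1/2}\mathcal G$.

**Definition 1.** The *total information* is $\mathcal I=-\log|I_q-S^*S|$. The information *retained* by $\mathcal G$ is
$$
R(\mathcal G)=\log\frac{|\Gamma^*A\Gamma|}{|\Gamma^*M\Gamma|}=-\log|I_q-S^*PS|, \tag{2}
$$
and the information *lost* is $\Lambda(\mathcal G)=\mathcal I-R(\mathcal G)$.

By (1) and (2), $R$ increases with $\mathcal G$ and $0\le R\le\mathcal I\le qL$. Also,
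$$
J=D-R,\qquad D(\mathcal G)=\log|\Gamma^*A\Gamma|+\log|\Gamma^*A^{-1}\Gamma|\ge0, \tag{3}
$$
and $D$ vanishes on reducing subspaces of $A$. The criterion therefore trades information against invariance.

**Remark 1.** (a) *Interpretation.* The quantity $\mathcal I$ is a form of the kernel generalized variance of Bach and Jordan (2002). Removing the ridge from (2) gives $R_0(\mathcal G)=-\sum_i\log(1-\varrho_i^2)\ge R(\mathcal G)$, where the $\varrho_i$ are the canonical correlations of $T$ and $W$. For jointly Gaussian variables, $R_0=2\operatorname{MI}(T;W)$.

(b) *The loss is avoidable.* Any subspace containing $\operatorname{ran}(A^{-1}C)$ has $\Lambda=0$. That range has dimension at most $q$, and it is the regularized target of inverse regression in the manner of Lee et al. (2013). For $u\ge q$, all loss is caused by the term $D$.

## 3 Worst-case retention

### 3.1 A guarantee for every distribution

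Define
$$
\psi(x)=\left\{\frac{\pi x}{q(L+2)+3x}\right\}^2,\qquad x\ge0 .
$$

**Theorem 1.** *Let $M$ and $A$ be self-adjoint operators on a real Hilbert space satisfying (1). Let $\mathcal G$ be an $\varepsilon$-minimizer of dimension $u\ge1$, and write $R=R(\mathcal G)$ and $\Lambda=\Lambda(\mathcal G)$.*

*(a) $R\ge u\,\psi(\Lambda)-(u+1)\varepsilon$.*

*(b) If $u\ge q$, then $\Lambda\le qL^2/(4\lfloor u/q\rfloor)+\varepsilon$.*

*(c) If $\varepsilon=0$, then $R\ge\dfrac{u\,\mathcal I}{4q^2(L+2)^2}\,\Lambda$.*

Part (a) compares two bounds on the value of one more dimension. Any subspace that loses $\Lambda$ can be enlarged by one direction so that $J$ falls by essentially $\psi(\Lambda)$. Starting from a minimizer, however, no direction can gain more than the average $R/u$.

**Remark 2.** Only (1) is used. The theorem therefore covers the finite-dimensional criterion of Cook and Zhang (2016), in population or sample form, with $L=\log\{\lambda_{\max}(A)/\lambda_{\min}(M)\}$.

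### 3.2 Least favorable regressions

For the examples, take $\kappa(z,z')=\exp(-\gamma\|z-z'\|^2)$ on $\ell^2$, with $\gamma>0$ fixed, so that $L=\log(1+1/\lambda)$. Take $\mathbf f(Y)=Y$, as in the glucose application of Soale (2026).

Choose distinct $\mu_1,\dots,\mu_m>0$ and weights $r_j>0$ with $r=\sum_jr_j<1$. Suppose that $N=\lfloor(8\sum_j\mu_j)^{-1}\rfloor>q+2$. Let $U_0,\dots,U_m$ be independent and uniform on the unit sphere of $\mathbb R^N$, and put $\zeta_{jl}=\sqrt N\,U_{jl}$ for $1\le j\le m$ and $1\le l\le q$. Let $X_1,X_2,\epsilon_1,\dots,\epsilon_q$ be standard normal, independent of each other and of the $U_j$. For radii $d_j\ge0$, set
$$
\begin{gathered}
Z=(d_0U_0,\dots,d_mU_m,0,0,\dots),\qquad V_l=\sum_{j=1}^m\sqrt{r_j}\,\zeta_{jl}+\sqrt{1-r}\,\epsilon_l,\\
X=(X_1,X_2,V_2,\dots,V_q)^\top,\qquad Y=X_1+V_1 .
\end{gathered}\tag{4}
$$

**Lemma 1.** *The radii can be chosen, with $d_1,\dots,d_m>0$, so that the following hold.*

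*(a) $\gamma=1/(2\mathbb E\|Z-Z'\|^2)$, where $Z'$ is an independent copy of $Z$.*

*(b) There are orthonormal $e_{jl}\in\mathcal H$ with $\Sigma_Ze_{jl}=\mu_je_{jl}$ and $\langle e_{jl},\widetilde\Phi\rangle=\sqrt{\mu_j}\,\zeta_{jl}$. The $l$th column of $C$ can be taken to be $\sum_j\sqrt{r_j\mu_j}\,e_{jl}$, and $\mathcal E=\operatorname{span}\{e_{jl}\}$.*

*(c) For every $\mathcal G\subseteq\mathcal E$,*
$$
2\operatorname{MI}(T;W)\le R_0(\mathcal G)+\frac{mq(q+2)}N,\qquad 2\operatorname{MI}(Z;W)\ge-q\log(1-r)-\frac{mq(q+2)}N .
$$

Thus $Y$ is linear in $(X,Z)$ with Gaussian noise. By (a), $\gamma$ is the population version of the initial bandwidth in Soale (2026). The envelope is finite-dimensional, and $W$ is independent of $Z$ given the envelope scores, so Assumptions 4 and 5 of that paper hold. What fails for $m>1$ is the equality of $u$, $\dim\mathcal E$ and $\operatorname{rank}\beta$ in its Assumption 6.

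**Theorem 2.** *Fix $q\ge1$ and $\mathcal I>0$. In each case below there is a regression (4), depending on $(\lambda,u)$, with $\operatorname{rank}\beta=q$ and total information $\mathcal I$. Minimizers $\mathcal G$ of dimension $u$ exist, and all of them satisfy the stated bound.*

*(a) If $\lambda\to0$ and $1\le u=o(L^2)$, then $2\operatorname{MI}(Z;W)\ge\mathcal I-o(1)$, while*
$$
\max\{R(\mathcal G),\,2\operatorname{MI}(T;W)\}\le\{1+o(1)\}\frac{\pi^2u\,\mathcal I^2}{q^2L^2}.
$$

*(b) If $\lambda\le\lambda_0$ and $q\le u\le\lambda^{-1/20}$, then*
$$
\min\{\Lambda(\mathcal G),\,2\operatorname{MI}(Z;W\mid T)\}\ge c\,\min(1,L^2/u).
$$
*Here $c,\lambda_0>0$ depend only on $(q,\mathcal I)$.*

**Remark 3.** Weak correlation alone would not show that $T$ is insufficient, since a nonparametric second stage might decode it. The Shannon bounds exclude this. For $q=1$, $X$ is independent of $Z$, so $\operatorname{MI}(Z;W\mid T)=\operatorname{MI}(Y;Z\mid X,T)$. This quantity vanishes exactly when the first stage is sufficient.

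### 3.3 The sharp rate

Let $\mathcal R(u,\lambda)$ be the infimum of $R(\mathcal G)$ over all distributions with $\operatorname{rank}\beta\le q$ and total information $\mathcal I$, and over all their minimizers of dimension $u$.

**Corollary 1.** *For the Gaussian kernel on $\ell^2$, fixed $q\ge1$ and $\mathcal I>0$, and $\lambda\to0$,*
$$
\mathcal R(u,\lambda)=\{1+o(1)\}\frac{\pi^2u\,\mathcal I^2}{q^2\log^2(1/\lambda)}\qquad\text{if }u=o\{\log^2(1/\lambda)\},
$$
*and*
$$
\frac{\mathcal R(u,\lambda)}{\mathcal I-\mathcal R(u,\lambda)}\asymp\frac{u}{\log^2(1/\lambda)}\qquad\text{uniformly for }1\le u\le\lambda^{-1/20}.
$$

In this range, the worst-case retained fraction tends to zero if and only if $u/L^2\to0$. It tends to one if and only if $u/L^2\to\infty$.

## 4 Estimation and tuning

### 4.1 The sample estimator

Given $n$ independent observations, let $\widehat{\mathcal G}$ minimize the sample criterion over $u$-dimensional subspaces of $\operatorname{ran}\widehat\Sigma_Z$, as in Soale (2026).

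**Proposition 1.** *Fix the distribution, $\lambda>0$ and $u\le\dim\mathcal H$. Almost surely, $\widehat{\mathcal G}$ is an $\varepsilon_n$-minimizer with $\varepsilon_n\to0$. For the regressions of Theorem 2, its projection distance to the set of minimizers tends to zero almost surely.*

Hence Theorem 1 governs the estimator as $n\to\infty$, and the loss in Theorem 2 is an asymptotic bias.

### 4.2 Choosing $u$ and $\lambda$

Information criteria add a penalty $\eta$ per dimension to $J$ (Zhang and Mai, 2018).

**Proposition 2.** *Under (1), let $0<\eta\le1$ and let $\mathcal G$ minimize $J(\mathcal G)+\eta\dim\mathcal G$ over all finite-dimensional subspaces. Then*
$$
\Lambda(\mathcal G)\le\frac{q(L+2)\sqrt\eta}{\pi-3\sqrt\eta}.
$$
*For fixed $(q,\mathcal I)$ and $\lambda\to0$, there are regressions (4) and penalties $\eta\sim(\pi\mathcal I)^2/(qL)^2$ for which the ratio of the two sides tends to one.*

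The examples of Theorem 2 depend on $\lambda$. At $u=1$, one example can defeat every ridge.

**Proposition 3.** *For fixed $\gamma$ and every $\delta>0$, there is a regression (4) with $q=1$ and $\operatorname{MI}(Y;Z\mid X)\ge1/8$ that has the following property. For every $\lambda>0$, one-dimensional minimizers exist and all satisfy $\operatorname{MI}(Y;T\mid X)\le\delta$.*

## 5 Conclusion

Without the true dimension, the worst-case behavior of the kernel envelope criterion is governed by $u/\log^2(1/\lambda)$. This measures the cost of dropping the dimension conditions in Soale (2026). It also points to a safeguard: adjoining $\operatorname{ran}(A^{-1}C)$ to the fitted subspace makes $\Lambda$ zero, at the price of at most $q$ more scores.

The sharpness results are asymptotic and concern global minimizers of the population criterion. They hold $q$, $\mathcal I$ and $\gamma$ fixed and use objects of growing dimension. The optimal constant when $u/L^2$ does not vanish remains open, as does the worst case for objects of fixed dimension.

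## References

Bach, F. R. and Jordan, M. I. (2002). Kernel independent component analysis. *J. Mach. Learn. Res.*, 3:1–48.

Carlson, F. (1934). Une inégalité. *Ark. Mat. Astr. Fys.*, 25B(1).

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica*, 20:927–960.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *J. Comput. Graph. Statist.*, 25:284–300.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23:397–423.

Eck, D. J. and Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. *Biometrika*, 104:743–749.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Kato, T. (1995). *Perturbation Theory for Linear Operators*. Springer.

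Krein, M. G. (1953). On the trace formula in perturbation theory. *Mat. Sbornik*, 33:597–626.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.*, 41:221–249.

Soale, A.-N. (2026). Sufficient dimension reduction with multimodal predictor objects. arXiv:2611.13460.

Su, Z., Li, B., and Cook, R. D. (2023). Envelope model for function-on-function linear regression. *J. Comput. Graph. Statist.*, 32:1624–1635.

Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert space operators. *J. Operator Theory*, 2:3–37.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Stat.*, 12:2193–2216. Numbering as in arXiv:1709.03945.

## Appendix A Proofs

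### A.1 Proofs for the guarantee

**Lemma 2.** *Under (1), on a nonzero space, $\inf_{\|v\|=1}\log(M[v]\,A^{-1}[v])\le-\psi(\mathcal I)$.*

*Proof.* Approximate eigenvectors of $A$ show that $\inf_{\|v\|=1}M[v]A^{-1}[v]\le1$. This infimum is positive, so it equals $\cos^2\alpha$ for some $\alpha\in[0,\pi/2)$. By the arithmetic–geometric mean inequality, $M/t+tA^{-1}\ge2\cos\alpha$ for all $t>0$.

Fix $\phi\in(\alpha,\pi/2)$, complexify, and put $z=te^{i\phi}$. Then
$$
CC^*\le A+t^2A^{-1}-2t\cos\phi=A^{-1}|A-z|^2,
$$
which is equivalent to $C^*A|A-z|^{-2}C\le I_q$.

For $\nu\in[0,1]$, define $M_\nu=A-\nu CC^*$ and $F_\nu=I_q-\nu C^*(A-z)^{-1}C$. The matrix $F_\nu$ is invertible because $M_\nu-z$ is. With $\operatorname{Im}F=(F-F^*)/(2i)$,
$$
\operatorname{Im}F_\nu=-\nu(\operatorname{Im}z)\,C^*|A-z|^{-2}C\le0,\qquad \operatorname{Im}(zF_\nu)=(\operatorname{Im}z)\big(I_q-\nu C^*A|A-z|^{-2}C\big)\ge0 .
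$$
Every eigenvalue of $F_\nu$ therefore has argument in $[-\phi,0]$. The sum of these arguments is a continuous branch of $\arg\det F_\nu$. It vanishes at $\nu=0$ and is at least $-q\phi$. Woodbury's identity gives $\frac{d}{d\nu}\log\det F_\nu=-\operatorname{tr}C^*(M_\nu-z)^{-1}C$, so
$$
\int_0^1\operatorname{tr}\big\{C^*\operatorname{Im}(M_\nu-z)^{-1}C\big\}\,d\nu\le q\phi. \tag{5}
$$

We integrate (5) over $\log t\in[\log\lambda-1,\log\lambda+L+1]$. For $a\in[\lambda,\lambda e^L]$,
$$
\int\operatorname{Im}\frac1{a-te^{i\phi}}\,d\log t\ge\frac1a\int_{-1}^1\frac{\sin\phi\,dy}{2\cosh y-2\cos\phi}\ge\frac{\pi-3\phi}a .
$$
Indeed, the last integrand has integral $\pi-\phi$ over $\mathbb R$, and its two tails contribute at most $\{\coth(1/2)-1\}\sin\phi\le2\phi$.

The derivative formula at $z=0$ gives $\int_0^1\operatorname{tr}(C^*M_\nu^{-1}C)\,d\nu=\mathcal I$. The spectral theorem now yields $(\pi-3\phi)\mathcal I\le q\phi(L+2)$. Letting $\phi\downarrow\alpha$ gives $\alpha^2\ge\psi(\mathcal I)$. Finally, $\log\cos^2\alpha\le-\alpha^2$. ∎

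**Lemma 3.** *Under (1), every proper finite-dimensional subspace $\mathcal G$ satisfies*
$$
\inf_{v\perp\mathcal G,\ \|v\|=1}J(\mathcal G\oplus\mathbb Rv)\le J(\mathcal G)-\psi\{\Lambda(\mathcal G)\}.
$$

*Proof.* For a positive invertible $B$, let $B'$ be its Schur complement on $\mathcal G^\perp$, so that $B'[v]=\min_{x\in\mathcal G}B[v+x]$. We use three standard facts:

- $B'$ is at most the compression of $B$ to $\mathcal G^\perp$.
- $(B')^{-1}$ is the compression of $B^{-1}$.
- For finite-dimensional $\mathcal K\perp\mathcal G$, the determinant of $B$ on $\mathcal G\oplus\mathcal K$ is the product of those of $B$ on $\mathcal G$ and $B'$ on $\mathcal K$.

The pair $(M',A')$ satisfies (1). The order bounds follow from the definition. The rank bound holds because $(M')^{-1}-(A')^{-1}$ is a compression of $M^{-1}-A^{-1}$.

For this pair, $\mathcal K$ retains $R(\mathcal G\oplus\mathcal K)-R(\mathcal G)$. Maximizing over $\mathcal K$ shows that its total information is $\Lambda(\mathcal G)$. Since $(A^{-1})'\le(A')^{-1}$,
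$$
J(\mathcal G\oplus\mathbb Rv)-J(\mathcal G)\le\log\big\{M'[v]\,(A')^{-1}[v]\big\}.
$$
Apply Lemma 2 to $(M',A')$. ∎

**Lemma 4.** *Let $J$ be formed from any two positive definite operators $B_1,B_2$ in place of $M,A^{-1}$. Every $\mathcal G$ of dimension $k\ge2$ has a hyperplane $\mathcal G'$ with $J(\mathcal G')/(k-1)\le J(\mathcal G)/k$. Consequently, for every $k\ge1$,*
$$
J(\mathcal G)\ge k\inf_{\|v\|=1}\log(B_1[v]B_2[v]).
$$

*Proof.* Choose a basis $v_1,\dots,v_k$ of $\mathcal G$ that is orthogonal for both forms, and let $H$ be its Gram matrix. Then
$$
J(\mathcal G)=\sum_i\log(B_1[v_i]B_2[v_i])-2\log|H|.
$$
The same formula holds for the hyperplane $\mathcal G_i$ obtained by omitting $v_i$, with Gram matrix $H_i$. Hadamard's inequality for $H^{-1}$ gives Szász's inequality,
$$
\prod_i|H_i|=|H|^k\prod_i(H^{-1})_{ii}\ge|H|^{k-1}.
$$
Hence $\sum_iJ(\mathcal G_i)\le(k-1)J(\mathcal G)$. This proves the first claim, and iteration proves the second. ∎

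*Proof of Theorem 1.* We may assume that $\mathcal G$ is proper, since otherwise $\Lambda=0$. Let $g(k)=-\inf_{\dim\mathcal K=k}J(\mathcal K)$. By Lemma 3, $g$ is nondecreasing. By Lemma 4, $g(u+1)-g(u)\le g(u)/u$.

(a) Lemma 3 and (3) give
$$
\psi(\Lambda)\le g(u+1)-g(u)+\varepsilon\le g(u)/u+\varepsilon\le(R+\varepsilon)/u+\varepsilon .
$$

(b) Put $k=\lfloor u/q\rfloor$. Partition $[\lambda,\lambda e^L]$ into $k$ intervals with endpoint ratio $e^{L/k}$, and let $E_1,\dots,E_k$ be the corresponding spectral projections of $A$. Set $\mathcal K_i=\operatorname{ran}(E_iA^{-1}C)$ and $\mathcal K=\bigoplus_i\mathcal K_i$. Then $\dim\mathcal K\le u$, $\Lambda(\mathcal K)=0$ and $D(\mathcal K)=\sum_iD(\mathcal K_i)$.

If the $i$th interval has endpoints $a,a'$, then $A+aa'A^{-1}\le a+a'$ on $\operatorname{ran}E_i$. Concavity of the log-determinant gives
$$
D(\mathcal K_i)\le2q\log\frac{a+a'}{2\sqrt{aa'}}=2q\log\cosh\frac L{2k}\le\frac{qL^2}{4k^2}.
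$$
Since $g$ is nondecreasing, $\Lambda\le J(\mathcal G)+\mathcal I\le J(\mathcal K)+\mathcal I+\varepsilon=D(\mathcal K)+\varepsilon$.

(c) Put $\vartheta=u\mathcal I/\{q(L+2)\}^2$. If $\Lambda\ge\mathcal I/2$, then (a) and $\Lambda\le qL$ give $R\ge\pi^2\vartheta\Lambda/32\ge\vartheta\Lambda/4$. Otherwise $R>\mathcal I/2>\Lambda$. In that case $\vartheta\Lambda\le\mathcal I/2$ by (b) when $u\ge q$, and $\vartheta\le1$ when $u<q$. ∎

### A.2 Proofs for the examples

*Proof of Lemma 1.* Put $t_j=2\gamma d_j^2$, so that $\kappa(Z,Z')=\prod_{j=0}^m\exp\{-t_j(1-\langle U_j,U_j'\rangle)\}$. With $U$ one coordinate of $U_0$, define
$$
f(t)=\mathbb Ee^{-t(1-U)},\qquad h(t)=\mathbb E(Ue^{tU})/\mathbb Ee^{tU}.
$$
By rotational symmetry,
$$
\mathbb E\{\kappa(Z,Z')\zeta_{jl}\mid Z'\}=h(t_j)\prod_{i=0}^mf(t_i)\;\zeta_{jl}' . \tag{6}
$$
The function $h$ is continuous and strictly increasing, with $h(0)=0$. On $[0,1]$ it satisfies $h(t)\ge t/(N\cosh t)\ge t/(2N)$. Jensen's inequality gives $e^{-t}\le f(t)\le1$.

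For $x\in[1/2,1]$ and $j\ge1$, we may therefore define $t_j(x)=h^{-1}(\mu_j/x)\le4N\mu_j$. Put $t_0(x)=1/2-\sum_{j\ge1}t_j(x)\ge0$. The map $x\mapsto\prod_if\{t_i(x)\}$ is continuous and takes values in $[e^{-1/2},1]$, so it has a fixed point. At that point the eigenvalue in (6) is $\mu_j$. Also $\mathbb E\|Z-Z'\|^2=\sum_jt_j/\gamma=1/(2\gamma)$, which proves (a).

Set $e_{jl}=\mu_j^{-1/2}\mathbb E(\widetilde\Phi\,\zeta_{jl})$. By (6), $\langle e_{jl},\widetilde\Phi\rangle=\sqrt{\mu_j}\,\zeta_{jl}$. The $\zeta_{jl}$ are centered and orthonormal, so the $e_{jl}$ are orthonormal eigenvectors as claimed.

The vector $W$ is an invertible linear image of $(V,X_1,X_2)$, which has identity covariance. Such a map leaves $\beta\Sigma_W\beta^*$ unchanged, so we may take $C=\mathbb E(\widetilde\Phi V^\top)$. Since the $\mu_j$ are distinct, $\mathcal E$ is the stated span. This proves (b).

The density of $(\zeta_{j1},\dots,\zeta_{jq})$ is
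$$
\frac{\Gamma(N/2)}{\Gamma\{(N-q)/2\}(\pi N)^{q/2}}\Big(1-\frac{\|x\|^2}N\Big)_+^{(N-q-2)/2}\le(2\pi)^{-q/2}\exp\Big\{-\frac{\|x\|^2}2+\frac{(q+2)\|x\|^2}{2N}\Big\},
$$
because the ratio of gamma functions is at most $(N/2)^{q/2}$. Let $\mathbb P$ be the law of $(\zeta,V)$, and let $\mathbb Q$ be the law obtained by making $\zeta$ standard normal. Then $\operatorname{KL}(\mathbb P\|\mathbb Q)\le mq(q+2)/(2N)$.

For $\mathcal G\subseteq\mathcal E$, the scores are linear in $\zeta$, and
$$
\operatorname{MI}(T;W)=\operatorname{MI}(T;V)\le\operatorname{KL}(\mathbb P_{TV}\|\mathbb Q_T\otimes\mathbb Q_V)\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\mathbb E_{\mathbb P}\log\frac{d\mathbb Q_{TV}}{d(\mathbb Q_T\otimes\mathbb Q_V)} .
$$
The last logarithm is quadratic, and the two laws share their first two moments. Its expectation is therefore $R_0(\mathcal G)/2$. Finally, comparing differential entropies gives $\operatorname{MI}(Z;W)=-\frac q2\log(1-r)-\operatorname{KL}(\mathbb P_V\|\mathbb Q_V)$. This proves (c). ∎

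To use Lemma 1(c), we must locate the minimizers. Extend $A$ and $M$ to $\widetilde{\mathcal H}=\mathcal H\oplus\mathbb R^u$ by letting both equal $\lambda I$ on the second summand. This preserves (1) and $\mathcal I$.

**Lemma 5.** *The criterion attains its minimum over $u$-dimensional subspaces of $\widetilde{\mathcal H}$. Suppose that every such minimizer has $\Lambda>0$. Then all of them lie in $\mathcal E$, so they are exactly the minimizers in $\mathcal H$. Moreover, every minimizing sequence in $\mathcal H$ has a subsequence converging to one of them in projection norm.*

*Proof.* Take a minimizing sequence of isometries. Along a subsequence, their $\mathcal H$-components converge weakly to a contraction $\Gamma_0$. The operators $M-\lambda I$ and $A^{-1}-\lambda^{-1}I$ are compact and vanish on $\mathbb R^u$. Hence the isometry $(\Gamma_0,(I_u-\Gamma_0^*\Gamma_0)^{1/2})$ attains the limiting value.

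Let $\Gamma$ span a minimizer $\mathcal G$, and put $B_1=\Gamma^*M\Gamma$ and $B_2=\Gamma^*A^{-1}\Gamma$. For a general basis the criterion has the extra term $-2\log|\Gamma^*\Gamma|$. Stationarity therefore gives
$$
M\Gamma B_1^{-1}+A^{-1}\Gamma B_2^{-1}=2\Gamma .
$$
Suppose that $\mathcal G\not\subseteq\mathcal E$. The space $\mathcal E^\perp$ has a basis of eigenvectors of $A$, so some $e\perp\mathcal E$ satisfies $Ae=Me=ae$ and $\Gamma^*e\ne0$. With $x=\Gamma^*e/\|\Gamma^*e\|$, stationarity gives $aB_1^{-1}[x]+a^{-1}B_2^{-1}[x]=2$.

By the cofactor formula, the hyperplane $\mathcal G'=\Gamma(x^\perp)$ satisfies
$$
J(\mathcal G')=J(\mathcal G)+\log\big(B_1^{-1}[x]B_2^{-1}[x]\big)\le J(\mathcal G).
$$
Lemma 3 then forces $\Lambda(\mathcal G')=0$. Hence $\Lambda(\mathcal G)=0$, a contradiction.

It follows that $\Gamma_0^*\Gamma_0=I_u$ in the first paragraph. The weak convergence there is thus norm convergence. ∎

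Write $a_j=\mu_j+\lambda$. For weights $p_j\ge0$ with $\sum_jp_j<1$, and for $0<s\le1$, define
$$
M_p[v]=A[v]-\sum_{l=1}^q\Big(\sum_j\sqrt{p_ja_j}\,\langle e_{jl},v\rangle\Big)^2,\qquad k_s(y)=\frac{e^y}{2\cosh y-2+s^2}.
$$
Since $2\cosh y-2\ge y^2$ and $e^y=(2\cosh y-2)+(2-e^{-y})$,
$$
k_s(y)\le\mathbf 1\{y>0\}+\frac{1+\min(|y|,1)}{y^2+s^2}. \tag{7}
$$

**Lemma 6.** *If $\sum_jp_jk_s(\log a_j-\tau)\le1$ for all $\tau\in\mathbb R$, then $(M_p[v]A^{-1}[v])^{1/2}\ge(1-s^2/2)\|v\|^2$ for all $v\in\widetilde{\mathcal H}$.*

*Proof.* Write $M_p=A-C_pC_p^*$, where $C_p$ has columns $\sum_j\sqrt{p_ja_j}\,e_{jl}$. Put $B=A/t+tA^{-1}-2+s^2\ge s^2$. The hypothesis at $\tau=\log t$ says that $C_p^*B^{-1}C_p/t\le I_q$. Equivalently, $M_p/t+tA^{-1}\ge2-s^2$. Evaluate at $v$ and minimize over $t$. ∎

Both examples spread information evenly along the logarithm of the spectrum. A *ladder* with top $x_0$, mesh $\Delta$, length $\ell\in\Delta\mathbb N$ and rate $\xi$ consists of the points $x_j=x_0-j\Delta$, for $1\le j\le\ell/\Delta$, and the weights
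$$
p_j=w(x_{j-1})-w(x_j),\qquad w(\tau)=\exp\big[-\xi\min\{\ell,(x_0-\tau)_+\}\big].
$$
The weights sum to $1-e^{-\xi\ell}$.

**Lemma 7.** *If $\xi,s\in(0,1]$ and $\Delta\le s^{3/2}$, then for all $\tau$,*
$$
\sum_jp_jk_s(x_j-\tau)\le1-w(\tau)+\frac\xi s\big\{\pi w(\tau)+30\sqrt s\big\}.
$$

*Proof.* The indicator in (7) contributes at most $1-w(\tau)$. Put $y_j=x_j-\tau$ and $b_j=\min(|y_j|,1)$. Since $w$ is 1-Lipschitz with values in $[0,1]$,
$$
p_j(1+b_j)\le\xi\Delta\{w(\tau)+\Delta+b_j\}(1+b_j)\le\xi\Delta\{w(\tau)+2\Delta+3b_j\}.
$$
A nonnegative unimodal $f$ satisfies $\Delta\sum_jf(y_j)\le\int f+\Delta\max f$. Moreover, $b_j\le(y_j^2+s^2)^{1/4}$ and $\int_{\mathbb R}(1+y^2)^{-3/4}dy<5.5$. Therefore
$$
\Delta\sum_j\frac1{y_j^2+s^2}\le\frac{\pi+\sqrt s}s,\qquad\Delta\sum_j\frac{b_j}{y_j^2+s^2}\le\frac{6.5}{\sqrt s}.
$$
Substitution in (7) proves the bound. ∎

*Proof of Theorem 2.* **Common setup.** Put $\rho=1-e^{-\mathcal I/q}$. We specify distinct $a_j>\lambda$ and weights $\rho_j>0$ summing to $\rho$. We then apply Lemma 1 with $\mu_j=a_j-\lambda$ and $r_j=\rho_ja_j/\mu_j$. This gives $S^*S=\rho I_q$, so the rank is $q$ and the total information is exactly $\mathcal I$.

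Let $m$ be the number of points, and put
$$
\omega=\max_j\lambda/\mu_j+m\sum_j\mu_j.
$$
In both cases $\omega\to0$, so Lemma 1 applies for small $\lambda$. On $\mathcal E$ we have $A\le(1+\omega)\Sigma_Z$. Hence, for $\mathcal G\subseteq\mathcal E$,
$$
R_0(\mathcal G)\le-\log|I_q-(1+\omega)S^*PS|=R(\mathcal G)+O(\omega).
$$
By Lemma 1(c) and the chain rule, such subspaces satisfy
$$
2\operatorname{MI}(T;W)\le R(\mathcal G)+O(\omega),\quad 2\operatorname{MI}(Z;W)\ge\mathcal I-O(\omega),\quad 2\operatorname{MI}(Z;W\mid T)\ge\Lambda(\mathcal G)-O(\omega). \tag{8}
$$

Below, $\mathcal G$ is any minimizer in $\widetilde{\mathcal H}$. The bounds we prove imply $\Lambda(\mathcal G)>0$. Lemma 5 then gives existence in $\mathcal H$ and allows us to use (8).

To separate $R$ from $D$, we compare with a stronger signal. For $1<\theta<1/\rho$, let $J^\theta,R^\theta,\Lambda^\theta$ be formed with $M^\theta=A-\theta CC^*$ in place of $M$. The term $D$ is unchanged.

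**Part (a).** Fix $\delta\in(0,1/2)$, and fix $\theta>1$ with $\theta\{1-\delta(1-\rho)\}<1$. In particular, $\theta<\min(2,1/\rho)$. Put
$$
s=\frac{\pi\mathcal I}{(1-\delta)qL},\qquad\eta=\frac{1-\delta(\theta-1)}\theta\,s^2 .
$$
Then $u\eta\to0$. The spectrum has two parts:

- There are $u$ isolated points $\log a=-\sqrt L-i/\sqrt u$, for $1\le i\le u$, each of weight $\eta$.
- The other values of $\log a_j$, with their weights, form a ladder of $\lceil L^3\rceil$ points. Its top is $x_0=-\sqrt L-\sqrt u-2$, its last point is $-L+\sqrt L$, and its total weight is $\rho-u\eta$.

Thus $\ell\sim L$, $\xi/s\to(1-\delta)/\pi$, $w\ge1-\rho$, and eventually $\Delta\le L^{-2}\le s^{3/2}$. Also $\omega=O(L^6e^{-\sqrt L})=o(L^{-2})$.

We check the hypothesis of Lemma 6 for the weights $\theta\rho_j$.

If $\tau\le x_0+1$, the isolated points contribute at most $3u\eta$ to $\sum_j\rho_jk_s(\log a_j-\tau)$, by (7). The ladder contributes at most $1-\delta(1-\rho)+o(1)$, by Lemma 7.

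If $\tau>x_0+1$, the ladder contributes at most $2\xi\Delta\sum_j(1+j\Delta)^{-2}\le2\xi$. The isolated point nearest to $\tau$ contributes at most $\eta(1+s^{-1}+s^{-2})$. The others contribute $O(u\eta)$, since their spacing is $u^{-1/2}$. The total is at most $\{1-\delta(\theta-1)\}/\theta+o(1)$.

In both ranges, $\theta$ times the sum is eventually below one, uniformly in $\tau$. Lemmas 6 and 4 give
$$
J^\theta(\mathcal G)\ge2u\log(1-s^2/2)=-\{1+o(1)\}us^2.
$$
On the other hand, the vectors $e_{j1}$ at the isolated points span a $u$-dimensional reducing subspace with $J=\log(1-u\eta)$. Hence $J(\mathcal G)\le-u\eta$.

Bernoulli's inequality in (2) gives $R^\theta\ge\theta R$. Therefore
$$
(\theta-1)R(\mathcal G)\le J(\mathcal G)-J^\theta(\mathcal G)\le us^2\Big\{\frac{(\theta-1)(1+\delta)}\theta+o(1)\Big\}.
$$
Thus $R(\mathcal G)\le\{1+\delta+o(1)\}us^2\to0$. Letting $\delta$ decrease to zero sufficiently slowly and using (8) proves (a).

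**Part (b).** Let $\chi=c_1\min(1,L^2/u)$, where $c_1\in(0,\rho/2]$ is fixed below. Put
$$
\theta=\frac3{1+2\rho},\qquad\rho_*=\rho-\chi(1-\rho),\qquad\sigma=\theta\rho_* .
$$
Then $\theta/(1-\theta\rho)=3/(1-\rho)$ and $1-\sigma=(1-\theta\rho)(1+3\chi)$.

Place one point $a_*=e^{-L/4}$, with weight $\rho_*$. Next take a ladder $(x_j,p_j)$ with top $-L/2$, length $\ell=L/4$ and rate $\xi=\ell^{-1}\log(1+3\chi)$. Put $s=124\xi$, and give the ladder $\lceil\ell s^{-3/2}\rceil$ points. Assign to $a_j=e^{x_j}$ the weight $\rho_j=(1-\sigma)p_j/\theta$. These weights sum to $\chi(1-\rho)$, as required.

For small $\lambda$ we have $s\le1$. Since $w\ge1/4$, Lemma 7 shows that the weights $p_j$, with weight zero at $a_*$, satisfy Lemma 6. From $u\le e^{L/20}$ we obtain, uniformly in $u$,
$$
\chi\ge c_1e^{-L/20},\qquad m=O(L^{5/2}e^{3L/40}),\qquad\omega=O(me^{-L/4})=o(\chi),\qquad ue^{-L/8}=o(\chi).
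$$

Let $\mathcal E_*\cong\mathbb R^q$ be the part of $\mathcal E$ with eigenvalue $a_*$. Write $v=v_*+v'$ with $v_*\in\mathcal E_*$ and $v'\perp\mathcal E_*$. Put
$$
y=\sqrt\theta\,C^*v',\qquad\bar y=\sqrt{a_*}\,v_*-\frac{\sqrt\sigma}{1-\sigma}\,y.
$$
Completing the square gives $M^\theta[v]=M_p[v']+(1-\sigma)\|\bar y\|^2$.

Define $\overline M[v]=M_p[v']+\|\bar y\|^2$. For unit $v$ we have $\|y\|=O(e^{-L/4})$. The Cauchy–Schwarz inequality and Lemma 6 give
$$
(\overline M[v]A^{-1}[v])^{1/2}\ge(1-s^2/2)\|v'\|^2+\frac{\|\bar y\|\,\|v_*\|}{\sqrt{a_*}}\ge1-s^2/2-O(e^{-L/8}).
$$
Moreover, $(1-\sigma)\overline M\le M^\theta\le\overline M$, and $\overline M-M^\theta$ has rank at most $q$. Hence $|\Gamma^*M^\theta\Gamma|\ge(1-\sigma)^q|\Gamma^*\overline M\Gamma|$. Lemma 4, applied to $(\overline M,A^{-1})$, yields
$$
J^\theta(\mathcal G)\ge q\log(1-\sigma)-2us^2-o(\chi).
$$
Adding the total information $-q\log(1-\theta\rho)$ of the stronger signal gives
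$$
D(\mathcal G)+\Lambda^\theta(\mathcal G)\ge q\log(1+3\chi)-2us^2-o(\chi). \tag{9}
$$

With $B=S^*(I-P)S/(1-\rho)\ge0$, formula (2) gives $\Lambda=\log|I_q+B|$ and $\Lambda^\theta=\log|I_q+3B|\le3\Lambda$. Since $u\ge q$, Lemma 3 gives $J(\mathcal G)\le J(\mathcal E_*)$, that is,
$$
D(\mathcal G)+\Lambda(\mathcal G)\le q\log(1+\chi). \tag{10}
$$
Subtracting (10) from (9),
$$
2\Lambda(\mathcal G)\ge q\log\frac{1+3\chi}{1+\chi}-2us^2-o(\chi)\ge\frac{q\chi}2-2us^2-o(\chi).
$$
Finally, $s\le1488\chi/L$, so $us^2\le1488^2c_1\chi$. For $c_1$ small enough, and then $\lambda$ small enough, $\Lambda(\mathcal G)\ge q\chi/8$. Together with (8), this proves (b). ∎

*Proof of Corollary 1.* Let $u=o(L^2)$. Theorem 2(a) gives the upper bound on $\mathcal R$. Any minimizer that meets this upper bound has $\Lambda\to\mathcal I$, so Theorem 1(a) gives the matching lower bound.

The lower bound on the ratio is Theorem 1(c). For the upper bound, there is $c_0>0$ such that $\mathcal R\le\min\{2\pi^2u\mathcal I^2/(qL)^2,\mathcal I/2\}$ whenever $u\le c_0L^2$. Otherwise a sequence with $u/L^2\to0$ would contradict Theorem 2(a). If $u>c_0L^2$ and $\lambda$ is small, then $u\ge q$, and Theorem 2(b) bounds the ratio by $c^{-1}\mathcal I\max(1,u/L^2)=O(u/L^2)$. ∎

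### A.3 Proofs for estimation and tuning

*Proof of Proposition 1.* By the strong law of large numbers in Hilbert space, $\widehat A\to A$ and $\widehat M\to M$ in norm almost surely. All four operators have spectra in $[\lambda,\lambda e^L]$. Hence $\widehat J\to J$ uniformly over $u$-dimensional subspaces.

Let $P_n$ project onto $\operatorname{ran}\widehat\Sigma_Z\subseteq\mathcal H$. As in Soale (2026), $(I-P_n)\Sigma_Z=(I-P_n)(\Sigma_Z-\widehat\Sigma_Z)\to0$. Thus $P_n\to I$ strongly on $\mathcal H$. For each fixed $\mathcal G$ of dimension $u$, the space $P_n\mathcal G$ eventually has dimension $u$, and
$$
\widehat J(\widehat{\mathcal G})\le\widehat J(P_n\mathcal G)\to J(\mathcal G).
$$
This proves $\varepsilon_n\to0$. The second claim follows from Lemma 5. ∎

*Proof of Proposition 2.* Lemma 3 and optimality give $\psi\{\Lambda(\mathcal G)\}\le\eta$, which rearranges to the stated bound.

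For sharpness, use the regression of Theorem 2(a) with $u=1$. By (3), $g(1)\le\{1+o(1)\}(\pi\mathcal I)^2/(qL)^2$. Choose $\eta>g(1)$ with $\eta\sim(\pi\mathcal I)^2/(qL)^2$. Lemma 4 gives $g(k)\le kg(1)<k\eta$ for all $k\ge1$. The penalized criterion therefore selects $\{0\}$, and loses $\mathcal I\sim qL\sqrt\eta/\pi$. ∎

*Proof of Proposition 3.* Apply Lemma 1 with $q=1$, $\mu_j=e^{-m-j}$ and $r_j=1/(4m)$, for large $m$. Then $m/N\to0$. Since $X$ is independent of $Z$,
$$
\operatorname{MI}(Y;Z\mid X)=\operatorname{MI}(Z;W)\ge\tfrac12\log(4/3)-o(1)>1/8 .
$$

Fix any $\lambda>0$. Let the unit vector $v$ span a minimizer in $\widetilde{\mathcal H}$, and write $M[v]A^{-1}[v]=\cos^2\alpha$ with $\alpha\in[0,\pi/2)$. Comparison with $e_{11}$ gives $\sin^2\alpha\ge\mu_1/(4ma_1)>0$.

For $t=(M[v]/A^{-1}[v])^{1/2}$, the vector $v$ lies in the kernel of the nonnegative operator $M/t+tA^{-1}-2\cos\alpha$. Put $z=te^{i\alpha}$ and regard $C$ as a vector. It follows that
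$$
v\propto A|A-z|^{-2}C\in\mathcal E,\qquad\sum_jh_j=4m,\quad\text{where }h_j=\frac{\mu_ja_j}{|a_j-z|^2}.
$$
In particular, minimizers exist in $\mathcal H$. Their score is proportional to $\sum_jh_j\zeta_{j1}$, so its squared correlation with $V_1$ is $4m/\sum_jh_j^2$.

Let $\mathcal J=\{j:h_j>2\}$. Then $\sum_{j\in\mathcal J}h_j\ge2m$. By the Cauchy–Schwarz inequality, the squared correlation is at most $|\mathcal J|/m$.

For $j\in\mathcal J$, the bound $|a_j-z|\ge|a_j-t|$ gives $|1-t/a_j|<2^{-1/2}$. These $a_j$ therefore differ by a factor less than $6$. The bound $|a_j-z|\ge a_j\sin\alpha$ gives
$$
\frac{\mu_1}{2ma_1}\le\frac{\mu_j}{a_j}\le\frac{\mu_1}{a_1}.
$$
Hence the corresponding $\mu_j$ differ by a factor at most $12m$, and $|\mathcal J|\le1+\log(12m)$.

Lemma 1(c) now gives $\operatorname{MI}(Y;T\mid X)=\operatorname{MI}(T;W)=O(m^{-1}\log m)$, uniformly in $\lambda$. Taking $m$ large completes the proof. ∎
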